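# True Age of Information in Ultra-Dense IoT Systems with Noisy Channels: General Transmission Times and Sharp Uniform Bounds for the Exponential Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the time-average age of information (AoI) is analyzed for $N$ identical Internet of Things (IoT) devices that share $M$ noisy channels through idealized carrier sense multiple access (CSMA), with Poisson arrivals and exponential backoff. Zhou and Saad derived six closed-form AoI expressions for this system, covering three failure policies, (I), (W), and (S), with and without preemption. Their expressions assume exponential transmission times and a constant access rate. Here, the expressions are extended to general transmission times and compared with the true AoI of the interacting system. For fixed parameters and fixed $N/M$, the error is shown to be $O(1/N)$. This holds for every transmission-time distribution with preemption, and for every distribution with a finite second moment without preemption. Then, for exponential transmission times, the worst case over $N$ and all other parameters is characterized. For five of the six expressions, the worst-case relative error is $\Theta(M^{-1/2})$. For policy (W) without preemption, the worst-case ratio of the true AoI to its mean-field value is $2+O(M^{-1/2})$. Finally, for exponential transmission times, policy (S) with preemption is proved to be the best of the six in the mean-field limit, and the best up to a relative error $O(M^{-1/2})$ in finite systems.

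**Index Terms.** Age of information, CSMA, mean-field approximation, general service times, finite-system bounds.

## I. Introduction

A monitoring application is useful only while its information is fresh, and the *age of information* (AoI) is the standard measure of this freshness [3]. In a dense Internet of Things (IoT) deployment with carrier sense multiple access (CSMA), the AoI of one device depends on the channel occupancy created by all the others. Designers therefore rely on simplified formulas, and they need to know when those formulas can be trusted.

Earlier analyses fall into two groups. The first group obtains exact expressions for a single channel. The work in [4] treats single-channel CSMA in which devices with empty buffers send fake updates, and the work in [5] treats a single source with general service times. The second group handles large populations by a mean-field approximation [1], [2], [6], [7]. The works in [6] and [7] develop such approximations for slotted CSMA. Closest to this paper, Zhou and Saad study multi-channel CSMA with error-free channels in [2] and with noisy channels in [1]. Their main theorem [1, Theorem 1] gives six closed-form expressions, and [1, Theorems 2 and 3] state an $O(1/N)$ convergence rate based on [8], [9].

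Those results leave three questions open. First, the quantity shown to converge in [1] is the constant-rate formula evaluated at the stationary occupancy. It is not the time-average AoI of a device, whose waiting times are neither exponential nor independent of its age. Second, transmission times are exponential. Fixed-length packets and heavy tails fall outside the Markov population models of [8], [9]. Mean-field limits with general service times have been studied for loss systems [10], but we know of no error bound of this kind for the AoI. Third, the constants in the convergence rate depend on the parameters, so the rate gives no guarantee when these are tuned to the system size.

The main contribution of this paper is a characterization of the *true* average AoI in the model of [1] that addresses these questions.

- We extend the six expressions to general transmission times (Theorem 1). For fixed parameters and fixed $N/M$, we prove that they give the true AoI up to $O(1/N)$ (Theorem 2). The only distributional condition is a finite second moment when there is no preemption, and without it the AoI is infinite.
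- For exponential transmission times, we show that five expressions have relative error at most $C/\sqrt M$ with an absolute constant $C$, and that this order is attained. The sixth can underestimate the AoI by a factor arbitrarily close to two, for every $M$ (Theorem 3).
- For exponential transmission times, we prove that policy (S) with preemption has the smallest mean-field AoI, which was observed numerically in [1]. We also obtain an approximate version for finite systems (Theorem 4).

Our proofs adapt the coupling method for renewal processes [13], the linear age resets of stochastic hybrid systems [3], and Hardy's inequality. Parameter-uniform bounds are known for Erlang queues [11], and our $M^{-1/2}$ lower bound uses the critical loading of [12].

Section II describes the model. Section III derives the closed forms, and Section IV compares them with the true AoI. Section V discusses examples, and Section VI concludes. Proofs are in the Appendix.

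## II. System Model

We use the model of [1], with general transmission times. There are $N$ devices and $M=N/\gamma$ channels. Packets reach each device as a Poisson process of rate $\lambda$. Transmission times are independent copies of a random variable $T\in(0,\infty)$. Each completed transmission succeeds independently with probability $p\in(0,1]$.

### A. CSMA-Type Random Channel Access

A device is idle, waiting, or in service. Let $i(t)$, $n(t)$, and $s(t)$ count the devices in these states. An idle device starts waiting when a packet arrives. As in [1, Section II-B], each waiting device accesses a channel at rate
$$K(t)=w\,(1-s(t)/M),$$
where $w$ is the backoff rate. The total access rate is $F(t)=K(t)n(t)$.

A packet that arrives during waiting replaces the stored one. A packet that arrives during service replaces the current one and starts a new transmission under the scheme *with preemption* (WP). It is dropped under the scheme *without preemption* (WOP).

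After a success, the device becomes idle. After a failure, it becomes idle under policy (I), returns to waiting with its packet under policy (W), and retransmits on the same channel under policy (S).

### B. Rounds of Each IoT Device

The history of a device splits into *rounds*. A round consists of a wait of length $W$, which ends with an access, and an *excursion* of length $L$, which lasts until the device next starts waiting. The channel is held during the first $H\le L$ time units of the excursion. Let $\chi$ indicate that the round delivers a packet. Then $\mathbb E\chi=p$ under (I) and (W), and $\chi=1$ under (S).

The *mark* of an access is the record of the device's transmission times, outcomes, and packet arrivals during the excursion. Marks are identically distributed, and each is independent of the history up to its access.

Under WOP, we assume that $\mathbb ET^2<\infty$. Otherwise the average AoI is infinite, since every inter-delivery time contains a full transmission. Under WP, every transmission ends no later than the next arrival, so $H$ has all moments for any $T$. In both cases, $\mathbb EL^2<\infty$.

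### C. Average AoI Metric

Let $\Delta(t)$ be the age of the newest packet that a tagged device has delivered by time $t$. The true average AoI is
$$\bar\Delta_N=\lim_{t\to\infty}\frac1t\int_0^t\Delta(t')\,dt'.$$

## III. Average AoI Analysis

### A. Preliminaries

Accesses can be generated by thinning a Poisson process of rate $wN$. Hence $s(t)$ is dominated by an $M/G/\infty$ queue whose busy cycles have finite mean. In each empty period of that queue, with a probability bounded away from zero, all idle devices receive a packet, so that all $N$ devices are waiting. The device states thus regenerate with a finite mean cycle length. We work with the resulting stationary ergodic system on $\mathbb R$, in which $\bar\Delta_N=\mathbb E\Delta(0)$.

Write $f=\mathbb EF$, and let $\mathbb E^0$ denote expectation for a typical round of the tagged device, started at time $0$. For a function $G$ of $(i,n,s)$, the Palm inversion formula [14] and symmetry give
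$$\mathbb E^0\int_0^W G\,dt=\frac{\mathbb E[nG]}{f}.\tag{1}$$

Consider a typical delivery. Let $A$ be the age of the delivered packet, and let $Y$ and $Y'$ be the inter-delivery times that end and start at that delivery. Summing the areas under the age curve gives
$$\bar\Delta_N=\frac{\mathbb E[AY']+\mathbb E[Y^2]/2}{\mathbb EY}.\tag{2}$$
The device is idle after each delivery, so $A\le Y$.

### B. Characterization of Average AoI at a Constant Access Rate

A *reference device* follows the rules of Section II with $K(t)$ replaced by a constant $k$. An *attempt* lasts from the start of a transmission until some transmission runs to completion. Let $m_1,m_2$ be the first two moments of its length. An attempt that starts with a packet of age $z$ ends with a packet of mean age $\alpha+\beta z$. With $g=\mathbb Ee^{-\lambda T}$ and $g_1=\mathbb E[Te^{-\lambda T}]$, these constants are as follows (see Appendix A).

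| Scheme | $m_1$ | $m_2$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| WOP | $\mathbb ET$ | $\mathbb ET^2$ | $\mathbb ET$ | $1$ |
| WP | $\dfrac{1-g}{\lambda g}$ | $\dfrac{2(1-g-\lambda g_1)}{(\lambda g)^2}$ | $\dfrac{g_1}{g}$ | $g$ |

**Theorem 1.** Let $\sigma^2=m_2-m_1^2$, with $\mathbb ET^2<\infty$ under WOP. The average AoI of the reference device is
$$\bar\Delta(k)=\bar A+\frac y2+\frac{\sigma_Y^2}{2y},\tag{3}$$
where $y$, $\sigma_Y^2$, and $\bar A$ are given below.

- Under policy (I):
$$y=\frac{\lambda^{-1}+k^{-1}+m_1}{p},\qquad \sigma_Y^2=\frac{\lambda^{-2}+k^{-2}+\sigma^2}{p}+(1-p)y^2,\qquad \bar A=\alpha+\frac{\beta}{k+\lambda}.$$
- Under policy (W):
$$y=\frac1\lambda+\frac{k^{-1}+m_1}{p},\qquad \sigma_Y^2=\frac1{\lambda^2}+\frac{k^{-2}+\sigma^2}{p}+(1-p)\Big(y-\frac1\lambda\Big)^2,\qquad \bar A=\frac{\alpha(k+\lambda)+\beta}{k+\lambda-(1-p)\beta k}.$$
- Under policy (S):
$$y=\frac1\lambda+\frac1k+\frac{m_1}{p},\qquad \sigma_Y^2=\frac1{\lambda^2}+\frac1{k^2}+\frac{\sigma^2}{p}+\frac{(1-p)m_1^2}{p^2},\qquad \bar A=\frac{\alpha+p\beta/(k+\lambda)}{1-(1-p)\beta}.$$

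*Proof.* See Appendix A. ∎

If $T$ is exponential with rate $\mu$, then $m_1=\sigma=1/\mu$ under both schemes, and $(\alpha,\beta)=(1,\mu)/(\lambda+\mu)$ under WP. In that case, (3) reduces to the six expressions of [1, Theorem 1].

## IV. Mean-Field Analysis of the True AoI

The pair $(\mathbb EH,\mathbb EL)$ equals $(m_1,\,m_1+1/\lambda)$ under (I), $(m_1,\,m_1+p/\lambda)$ under (W), and $(m_1/p,\,m_1/p+1/\lambda)$ under (S). A population of reference devices reproduces its own access rate when
$$k=w\Big(1-\frac{\gamma\,\mathbb EH}{1/k+\mathbb EL}\Big).\tag{4}$$
From now on, $k$ denotes the unique positive root of (4):
$$k=\frac{\zeta+\sqrt{\zeta^2+4w\,\mathbb EL}}{2\,\mathbb EL},\qquad \zeta=w(\mathbb EL-\gamma\mathbb EH)-1.$$
We define the mean-field quantities
$$\tau=\frac1k+\mathbb EL,\qquad f^*=\frac N\tau,\qquad n^*=\frac{f^*}{k},\qquad s^*=f^*\,\mathbb EH,\qquad \bar\Delta^*=\bar\Delta(k).$$
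The first step is to show that the stationary population concentrates at this point. Here $\|\cdot\|_q$ is the $L^q$ norm.

**Lemma 1.** Fix $\lambda,w,p,\gamma$ and the law of $T$, with $\mathbb ET^2<\infty$ under WOP. For every finite $q\ge1$,
$$\|s-s^*\|_q+\|n-n^*\|_q=O(\sqrt N).$$
Moreover, $f-f^*$, $\mathbb Es-s^*$, and $\mathbb En-n^*$ are all $O(1)$.

*Proof.* See Appendix B. ∎

The true AoI also depends on the correlation between a device's age and its access rate. Controlling that correlation gives the following theorem.

**Theorem 2.** Fix $\lambda,w,p,\gamma$ and the law of $T$, with $\mathbb ET^2<\infty$ under WOP. Under each of the policies (I), (W), and (S), and under both schemes,
$$|\bar\Delta_N-\bar\Delta^*|=O(1/N)\qquad\text{as }N\to\infty.$$

*Proof.* See Appendix C. ∎

Theorem 2 needs no density, hazard-rate, or load condition, but its constant depends on the parameters. For exponential transmission times, we next obtain bounds without this dependence. We compare each actual wait with
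$$W^*=\frac1k\int_0^WK(t)\,dt.$$
Since $K$ is the hazard rate of the wait, $W^*$ is exactly exponential with rate $k$, independently of the history before the wait.

**Lemma 2.** If $T$ is exponential, then $\mathbb E^0(W-W^*)^2\le C\tau^2/M$ for an absolute constant $C$.

*Proof.* See Appendix D. ∎

**Theorem 3.** Let $T$ be exponential with rate $\mu$. There are absolute positive constants $c$, $C$, and $M_0$ with the following properties.

1. For I-WP, I-WOP, W-WP, S-WP, and S-WOP, and for all $N,M\ge1$, $\lambda,\mu,w>0$, and $p\in(0,1]$,
$$\Big|\frac{\bar\Delta_N}{\bar\Delta^*}-1\Big|\le\frac C{\sqrt M}.$$
2. If $M\ge M_0$, $N=2M$, $\lambda=\mu=p=1$, and $w=M^2$, then every policy and scheme satisfies
$$\frac{\bar\Delta_N}{\bar\Delta^*}-1\ge\frac c{\sqrt M}.$$
3. For W-WOP and every $M\ge1$,
$$2\le\sup_{N,\lambda,\mu,w,p}\frac{\bar\Delta_N}{\bar\Delta^*}\le2+\frac C{\sqrt M}.$$

*Proof.* See Appendix E. ∎

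By part 2, the rate $1/N$ cannot hold uniformly in the parameters, even at $\gamma=2$. By part 3, one of the six expressions is not uniformly accurate at any system size. Part 1 allows us to compare the policies in finite systems.

**Theorem 4.** Let $T$ be exponential, and evaluate each policy at its own root of (4). For all parameters and each of the six combinations $\mathrm P$ of policy and scheme,
$$\bar\Delta^*_{\mathrm P}\ge\bar\Delta^*_{\text{S-WP}},\qquad \bar\Delta_{N,\mathrm P}\ge\Big(1-\frac C{\sqrt M}\Big)\bar\Delta_{N,\text{S-WP}},$$
where $C$ is an absolute constant.

*Proof.* See Appendix F. ∎

## V. Examples and Analysis

The examples below are analytical; no simulations are used.

*Fixed-length packets.* Let $T\equiv1$ and $\lambda\to\infty$, with the other parameters fixed. Under WP, $\bar\Delta^*\ge m_1/2=(e^\lambda-1)/(2\lambda)\to\infty$. Under WOP, $\bar\Delta^*$ stays bounded. Thus the advantage of preemption in [1, Lemma 1] does not extend to general transmission times, as is known for single queues [5].

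*Holding the channel without preemption.* Let $T$ be exponential, $\gamma<1$, and $\lambda,w\to\infty$. Then $k\ge w(1-\gamma)\to\infty$, so
$$\bar\Delta^*_{\text{S-WOP}}\to\frac2{\mu p},\qquad \bar\Delta^*_{\text{I-WOP}}\to\frac{1+p}{\mu p}.$$
Hence policy (S) need not be the best policy when preemption is unavailable.

*Why W-WOP is exceptional.* Let $N=M$ and $\mu=1$, and let $w$ be large. A waiting device always has a free channel, so its true access rate is at least $w/M$. If $\sqrt w\ll\lambda\ll w/M$, the mean-field rate is only of order $\sqrt w$. The formula then predicts that a failed packet is replaced during the next wait, whereas the actual device resends the stale packet almost at once.

## VI. Conclusion

In this paper, we have related closed-form AoI expressions to the true AoI of a dense CSMA system with noisy channels. For fixed parameters, the error is $O(1/N)$ for general transmission times, with a finite second moment required only without preemption. For exponential transmission times, we have found the sharp worst-case order of the error for five expressions, identified a factor-two failure of the sixth, and determined the best of the six in the mean-field limit. Parameter-uniform bounds for general transmission times, and the exact coefficient of $1/N$, remain open.

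## Appendix

### A. Proof of Theorem 1

*1) One attempt.* The WOP entries of the table are immediate. Under WP, let $V$ be exponential with rate $\lambda$ and independent of $T$. The attempt length $J$ has the law of $\min(T,V)+\mathbf 1\{V<T\}J'$, where $J'$ is an independent copy of $J$. We have $\Pr[V>T]=g$, $\mathbb E\min(T,V)=(1-g)/\lambda$, and
$$\mathbb E[V;V<T]=\frac\lambda2\,\mathbb E\min(T,V)^2=\frac{1-g-\lambda g_1}{\lambda}.$$
Taking first and second moments yields $m_1$ and $m_2$. The completed transmission has mean length $g_1/g$, and it carries the original packet with probability $g$. This yields $\alpha$ and $\beta$.

*2) Inter-delivery time.* The number of attempts between deliveries is geometric, with mean $1/p$ and variance $(1-p)/p^2$, and is independent of the individual durations. Under (I), each attempt has its own idle period and wait. Under (W), there is one idle period, and one wait per attempt. Under (S), there is one idle period and one wait. The formulas for random sums give $\mathbb EY=y$ and $\operatorname{Var}Y=\sigma_Y^2$.

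*3) Delivered age.* A wait of length $W$ maps age $z$ to mean age $ze^{-\lambda W}+(1-e^{-\lambda W})/\lambda$. Averaged over $W$, this is $(1+kz)/(k+\lambda)$. Outcomes are independent of ages, so $\bar A=\mathbb EA$ is also the mean age at the end of a typical attempt. Conditioning on the outcome of the previous attempt gives, for (I), (W), and (S), respectively,
$$\bar A=\alpha+\frac\beta{k+\lambda},\qquad \bar A=\alpha+\beta\,\frac{1+(1-p)k\bar A}{k+\lambda},\qquad \bar A=\alpha+\beta\Big(\frac p{k+\lambda}+(1-p)\bar A\Big).$$
These recursions are contractions, with the stated solutions. For the reference device, $Y'$ is independent of $A$, so (2) gives (3). ∎

### B. Proof of Lemma 1

In Appendices B and C, constants may depend on the fixed parameters but not on $N$, and each mark is revealed at its access time $t_j$.

Let $\Sigma=\sum_jx_j$, where $x_j\in[0,1]$ is a fixed function of $t_j$ and its mark, and let $\hat\Sigma$ be the compensator of this sum. Since $e^{\vartheta x}-1\le x(e^\vartheta-1)$ on $[0,1]$, the exponential supermartingale of the marked access process gives
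$$\mathbb E\exp\big(\vartheta\Sigma-(e^\vartheta-1)\hat\Sigma\big)\le1\qquad\text{for all real }\vartheta.\tag{5}$$

*1) A delay equation.* Put $v=s-s^*$ and $X(t)=\int_0^t(F-f^*)\,dt'$. We have $s(t)=\sum_{t_j\le t}\mathbf 1\{H_j>t-t_j\}$, with compensator $\int_0^\infty\Pr[H>x]F(t-x)\,dx$. The same holds for $N-n(t)$, with $L$ in place of $H$. Writing $P_H,P_L$ for the laws of $H,L$, we obtain
$$\begin{aligned}v(t)&=\int[X(t)-X(t-x)]\,P_H(dx)+\xi_H(t),\\ n^*-n(t)&=\int[X(t)-X(t-x)]\,P_L(dx)+\xi_L(t),\end{aligned}\tag{6}$$
where $\xi_H,\xi_L$ are the compensated sums. Both compensators are at most $wN\,\mathbb EL$. Hence (5) with $\vartheta=\pm N^{-1/2}$ gives $\|\xi_H\|_q+\|\xi_L\|_q=O(\sqrt N)$.

Let $c(t)=wn(t)/M\in[0,w\gamma]$. Since $K-k=-wv/M$,
$$F-f^*=-cv+k(n-n^*).\tag{7}$$
Define $\nu_t=c(t)P_H+kP_L$ and $\varepsilon=-c\xi_H-k\xi_L$. Then
$$X'(t)=\int[X(t-r)-X(t)]\,\nu_t(dr)+\varepsilon(t),\qquad\|\varepsilon(t)\|_q=O(\sqrt N).\tag{8}$$
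Put $\Lambda=w(\gamma+1)$. Since $H\le L$, every nonnegative nondecreasing $\phi$ satisfies $\int\phi\,d\nu_t\le\Lambda\,\mathbb E\phi(L)$.

*2) A backward coupling.* Fix a realization of the system, and place two tokens on the time axis at $0$ and $-x$. The rightmost token moves left at unit speed. When it is at $t$, it also jumps left by $r$ at rate $\nu_t(dr)$. The other token stays still. The process stops when the tokens meet.

Let $d$ be their distance and $-\ell$ the leftmost position. A jump of size $r$ changes $d$ to $|d-r|$ and $\ell$ to $\ell+(r-d)^+$. It therefore changes $\ell+d$ by $3(r-d)^+-r$. Set
$$\Phi=\ell+d+C_1(1-e^{-\theta d}),\qquad\theta=\Lambda+1.$$
The motion contributes $-1-C_1\theta e^{-\theta d}$ to the drift of $\Phi$. A jump raises the last term of $\Phi$ by at most $C_1e^{-\theta d}$. So, before the meeting, the drift is at most
$$-1+3\Lambda\,\mathbb E(L-d)^+-C_1e^{-\theta d}.$$
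Choose $d_0$ with $3\Lambda\,\mathbb E(L-d_0)^+\le1/2$, and take $C_1=3\Lambda e^{\theta d_0}\,\mathbb EL$. The drift is then at most $-1/2$, so the tokens meet almost surely.

A jump changes $\Phi$ by at most $(2+C_1\theta)r$ in absolute value. With $C_2=(2+C_1\theta)^2\Lambda\,\mathbb EL^2$, the process $(\Phi+C_2)^2$ therefore has nonpositive drift. It follows that $d$ is bounded in $L^2$ and that the meeting point $-\ell_\infty$ satisfies
$$\Pr\nolimits_{\rm tokens}[\ell_\infty>t]\le\min\{1,\;C(1+x)^2/t^2\}.\tag{9}$$
This bound does not depend on the fixed realization.

By (8), the difference between the values of $X$ at the two tokens has drift $\pm\varepsilon$, evaluated at the moving token. This difference is at most $wNd$ in absolute value, so its mean tends to zero. The rightmost position never increases, and it passes each point of $[-\ell_\infty,0]$ at most once, at unit speed. Dynkin's formula and (9) now give
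$$|X(0)-X(-x)|\le\int_0^\infty\min\{1,\;C(1+x)^2/t^2\}\,|\varepsilon(-t)|\,dt.$$
By Minkowski's inequality, $\|X(0)-X(-x)\|_q\le C_q(1+x)\sqrt N$. Substituting into (6) proves the moment bounds.

*3) The means.* By (6), $\mathbb Ev=(f-f^*)\mathbb EH$ and $\mathbb En-n^*=-(f-f^*)\mathbb EL$. Taking expectations in (7) gives
$$(f-f^*)\Big(1+k\,\mathbb EL+\frac{wn^*}M\mathbb EH\Big)=-\frac wM\,\mathbb E[(n-n^*)v]=O(1).$$
This proves the remaining claims. ∎

### C. Proof of Theorem 2

Take $N$ so large that $M\ge16$ and $f\ge f^*/2$.

*1) Waiting times.* Let $t\ge\max(1,4/w^2)$. The variable $\Sigma=t^{-1}\int_0^ts\,dt'$ is a sum over accesses of terms in $[0,1]$. Separating the accesses before and after time $0$ gives
$$t\,\hat\Sigma\le\tfrac12wN\,\mathbb EH^2+N\,\mathbb EH\int_0^tK\,dt'.$$
On the event $\{\int_0^tK\le\sqrt t\}$, we have $\Sigma\ge M/2$ and $\hat\Sigma\le CN/\sqrt t$. By (5) with $e^\vartheta=\sqrt t$, this event has probability at most $t^{-M/4}e^{CN}=(C'/t)^{M/4}$. A waiting device has hazard rate $K$. Hence, for all $t$ above a constant,
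$$\frac fN\,\mathbb E^0(W-t)^+=\Pr[\text{the device waits throughout }[0,t]]\le e^{-\sqrt t}+(C'/t)^4.$$
Consequently, $\mathbb E^0W^4=12\int_0^\infty t^2\,\mathbb E^0(W-t)^+dt\le C$.

*2) Ages.* For a waiting device, let $\mathbf z=(z_0,z_1)^\top$ consist of its AoI and the age of its stored packet, so that $z_1\le z_0$. The last delivered packet arrived after the preceding delivery. Therefore, at the access of round $0$,
$$z_0\le\sum_{j\ge0}(L_{-j-1}+W_{-j})\,\mathbf 1\{\chi_{-j}+\dots+\chi_{-1}\le1\}.$$
Each indicator is independent of the factor in front of it, and its mean decays geometrically in $j$. Thus $\mathbb E^0z_0^2\le C$ at accesses.

The AoI increases during a wait. So Palm inversion and Hölder's inequality give
$$\mathbb E\big[|\mathbf z|^{3/2};\text{waiting}\big]\le C\,(\mathbb E^0W^4)^{1/4}(\mathbb E^0z_0^2)^{3/4}\le C.$$
Let $\mathbf Z=(Z_0,Z_1)^\top$ be the sum of $\mathbf z$ over all waiting devices. Then $\|\mathbf Z\|_{3/2}\le CN$, and Lemma 1 gives
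$$\|(K-k)\mathbf Z\|_{4/3}\le\|K-k\|_{12}\,\|\mathbf Z\|_{3/2}=O(\sqrt N).\tag{10}$$

Arrivals at a waiting device do not affect any device state. We average them out by replacing each $\mathbf z$ with its conditional mean given the accesses and their marks. This preserves means and, by Jensen's inequality, the bounds above. The averaged vector is adapted, and during waiting it obeys $\dot{\mathbf z}=\mathbf 1-\operatorname{diag}(0,\lambda)\mathbf z$, where $\mathbf 1=(1,1)^\top$.

*3) An equation for $\mathbf Z$.* An excursion maps $\mathbf z$ to $B\mathbf z+\mathbf h$, where $B$ and $\mathbf h\in[0,L]^2$ depend only on the mark. The matrix $B$ is upper triangular with entries in $\{0,1\}$. Its entries indicate the following events:

- $B_{00}$: nothing is delivered;
- $B_{01}$: the packet held at the access is delivered;
- $B_{11}$: that packet is carried back into waiting.

Both diagonal entries of $\mathbb EB$ are thus at most $1-p$.

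Let $\Gamma=\operatorname{diag}(k,k+\lambda)$, and let $\mathbf z_j$ be the age vector of the device that accesses at $t_j$. Variation of constants gives
$$\begin{aligned}\mathbf Z(t)={}&\int_0^\infty e^{-\Gamma x}(n\mathbf 1+k\mathbf Z)(t-x)\,dx\\&+\sum_{t_j\le t}\Big[\mathbf 1\{L_j\le t-t_j\}\,e^{-\Gamma(t-t_j-L_j)}(B_j\mathbf z_j+\mathbf h_j)-e^{-\Gamma(t-t_j)}\mathbf z_j\Big].\end{aligned}$$
Define $Q(x)=\mathbb E[e^{-\Gamma(x-L)}B;L\le x]$ and $\mathbf q(x)=\mathbb E[e^{-\Gamma(x-L)}\mathbf h;L\le x]$. Their integrals are $\Gamma^{-1}\mathbb EB$ and $\Gamma^{-1}\mathbb E\mathbf h$. Compensating the sum yields
$$\mathbf Z(t)=\int_0^\infty\Big[e^{-\Gamma x}\big(n\mathbf 1-(K-k)\mathbf Z\big)+Q(x)K\mathbf Z+\mathbf q(x)F\Big]dx+\boldsymbol\xi(t),\tag{11}$$
where the processes in the integrand are evaluated at $t-x$. The compensated sum $\boldsymbol\xi$ has mean zero. By the martingale isometry,
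$$\mathbb E|\boldsymbol\xi|^2\le Cf\,(\mathbb E^0z_0^2+\mathbb EL^2)=O(N).$$

*4) Decorrelation.* Let $\boldsymbol\delta$ be the vector of the $L^{4/3}$ norms of the components of $\mathbf Z-\mathbb E\mathbf Z$. Center (11), and apply (7), (10), and Lemma 1. This gives, componentwise,
$$\boldsymbol\delta\le k\Gamma^{-1}\mathbb E[B]\,\boldsymbol\delta+C\sqrt N\,\mathbf 1.$$
The matrix here is triangular with diagonal entries at most $1-p$, so $\boldsymbol\delta=O(\sqrt N)$. By Lemma 1, $\|K-k\|_4=O(N^{-1/2})$ and $\mathbb E[K-k]=O(1/N)$. Therefore
$$\mathbb E[(K-k)\mathbf Z]=\mathbb E[(K-k)(\mathbf Z-\mathbb E\mathbf Z)]+\mathbb E[K-k]\,\mathbb E\mathbf Z=O(1).$$
Taking expectations in (11) now gives
$$(\Gamma-k\,\mathbb EB)\,\mathbb E\mathbf Z=n^*\mathbf 1+f^*\,\mathbb E\mathbf h+O(1).\tag{12}$$

The area under the AoI curve during an excursion is $\boldsymbol\kappa^\top\mathbf z+\kappa'$, where $\boldsymbol\kappa\in[0,L]^2$ and $\kappa'\in[0,L^2/2]$ depend only on the mark. Adding the contributions of waits and excursions, we get
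$$\begin{aligned}N\bar\Delta_N&=\mathbb EZ_0+\mathbb E[\boldsymbol\kappa]^\top\mathbb E[K\mathbf Z]+f\,\mathbb E\kappa'\\&=\mathbb EZ_0+k\,\mathbb E[\boldsymbol\kappa]^\top\mathbb E\mathbf Z+f^*\,\mathbb E\kappa'+O(1).\end{aligned}\tag{13}$$
A system of $N$ independent reference devices satisfies (12) and (13) with no error terms, and with $\bar\Delta^*$ in place of $\bar\Delta_N$. The matrix $\Gamma-k\,\mathbb EB$ is invertible and does not depend on $N$. Subtracting gives $N(\bar\Delta_N-\bar\Delta^*)=O(1)$. ∎

### D. Proof of Lemma 2

From here on, all constants are absolute and we use the natural filtration. The process $(i,n,s)$ is a finite Markov chain. Devices move from idle to waiting at rate $\lambda i$, from waiting to service at rate $F$, from service to idle at rate $as$, and from service to waiting at rate $(b-a)s$. Here $(a,b)$ equals $(\mu,\mu)$ under (I), $(\mu p,\mu)$ under (W), and $(\mu p,\mu p)$ under (S). Note that $f=b\,\mathbb Es$, $f^*=bs^*$, and $\tau\ge1/k+1/b$.

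*1) Second moments.* Let $u=i-as^*/\lambda$ and $v=s-s^*$, so that $n-n^*=-(u+v)$. By (7),
$$F-bs=-(wn/M+k+b)v-ku.$$
Setting the stationary drifts of $u^2$ and $v^2$ to zero gives
$$\lambda\,\mathbb Eu^2=a\,\mathbb E[uv]+a\,\mathbb Es,\qquad\mathbb E[(wn/M+k+b)v^2]+k\,\mathbb E[uv]=b\,\mathbb Es.$$
The first identity implies $\mathbb E[uv]\ge-\mathbb Es$. The second then yields
$$\mathbb Ev^2\le\mathbb Es,\qquad\frac wM\,\mathbb E[nv^2]\le(k+b)\,\mathbb Es.\tag{14}$$
Using $2(a/\lambda)uv\le u^2+(a/\lambda)^2v^2$ in the first identity, we also get
$$\mathbb Eu^2\le(1+a/\lambda)^2\,\mathbb Es\le(N/s^*)^2\,\mathbb Es.\tag{15}$$

*2) Residual waits.* Start from any state in which the tagged device is waiting. Then $\mathbb E\int_0^WK\,dt=1$, so $\mathbb E\int_0^WF\,dt\le N$. Dynkin's formula for $s$ gives $b\,\mathbb E\int_0^Ws\,dt\le N+s(0)\le2N$. Since $1=K/w+s/M$, the mean residual wait is at most
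$$\frac1w+\frac{2N}{bM}\le3\tau.$$

*3) A Hardy-type inequality.* Let $(h,\bar m)$ be either $(K,1)$ or $(1,3\tau)$. By step 2, the conditional mean of $\int_t^Wh$ is at most $\bar m$ at every time $t<W$. For a function $G$ of the state, put $J(t)=\int_0^t|G|h$. By Fubini's theorem,
$$\mathbb E^0\int_0^WJ^2h\,dt=\mathbb E^0\int_0^W2J|G|h\Big(\int_t^Wh\Big)dt\le\bar m\,\mathbb E^0J(W)^2.$$
Apply the Cauchy–Schwarz inequality to $\mathbb E^0J(W)^2=2\,\mathbb E^0\int_0^WJ|G|h\,dt$, and then use (1). This gives
$$\mathbb E^0\Big(\int_0^WGh\,dt\Big)^2\le\frac{4\bar m\,\mathbb E[nhG^2]}f.\tag{16}$$

*4) The case $s^*\le M/2$.* Here $k\ge w/2$. Also, $W-W^*=\frac w{kM}\int_0^Wv\,dt$. By (14) and (16),
$$\mathbb E^0(W-W^*)^2\le\frac{12\tau}M\cdot\frac wk\Big(\frac1b+\frac1k\Big)\le\frac{24\tau^2}M.$$

*5) The case $s^*>M/2$.* Put $\rho=N/\sqrt M$. Since $N>M/2$, we have $1\le\sqrt M\le2\rho$ and $N\le2\rho^2$. We need moments at transition times, so we define
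$$\|G\|_{\rm acc}^2=\frac{\mathbb E[FG^2]}f,\qquad\|G\|_{\rm rel}^2=\frac{\mathbb E[bsG^2]}f,\qquad\|G\|_{\rm arr}^2=\frac{\mathbb E[\lambda iG^2]}f.$$
Each of these weights has total mass at most one. Since $s\le M$, (14) and (15) give $\|u\|_{\rm rel},\|v\|_{\rm rel}\le2\rho$.

Up- and down-crossings of each level balance for each of $s$, $i$, and $n$. Hence
$$\|v+1\|_{\rm acc}=\|v\|_{\rm rel},\qquad\|u\|_{\rm arr}\le\|u+1\|_{\rm rel},$$
$$\|n-n^*\|_{\rm acc}\le\|n-n^*+1\|_{\rm arr}+\|n-n^*+1\|_{\rm rel}.$$
Write $x=\|v\|_{\rm arr}$. These relations show that $\|v\|_{\rm acc}\le C\rho$, and that $\|n-n^*\|_{\rm acc}$ and $\|u\|_{\rm acc}$ are at most $x+C\rho$. Setting the stationary drift of $uv^2$ to zero gives
$$\mathbb E[\lambda iv^2]=\mathbb E[as(v-1)^2]+\mathbb E[Fu(2v+1)]+\mathbb E[bsu(1-2v)].$$
By the Cauchy–Schwarz inequality, $x^2\le C\rho(x+\rho)$. Thus $x\le C\rho$, and all the norms above are $O(\rho)$.

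Now use the exact decomposition
$$f^*(W-W^*)=\int_0^W(n-n^*)K\,dt-\int_0^W(F-bs)\,dt-b\int_0^Wv\,dt.$$

- By (16), the first integral has $L^2$ norm at most $2\|n-n^*\|_{\rm acc}=O(\rho)$.
- The second integral equals $v(W)-v(0)$ minus a stopped martingale, whose second moment is $\mathbb E^0\int_0^W(F+bs)\,dt\le3N$. Also, $\mathbb E^0v(W)^2=\|v+1\|_{\rm acc}^2$ and $\mathbb E^0v(0)^2\le x^2+\|v-1\|_{\rm rel}^2$. So its norm is $O(\rho)$.
- By (14) and (16), the third term has second moment at most $12\tau bN=12N^2/s^*\le24\rho^2$.

Since $\rho/f^*=\tau/\sqrt M$, the lemma follows. ∎

### E. Proof of Theorem 3

*1) Coupling.* Replace every wait $W$ of the tagged device by $W^*$, keeping its idle periods, holding times, and outcomes. Each resulting phase has the reference law and is independent of the history at its start. We thus obtain a reference device, with inter-delivery times $Y^*$ and $Y'^*$, and $Y'^*$ is independent of $A$.

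Let $U$ be the sum of $|W-W^*|$ over the waits contained in $Y$:
$$U=\sum_{j\ge0}|W_{-j}-W^*_{-j}|\prod_{l=1}^j(1-\chi_{-l}).$$
Each product is independent of the factor in front of it, and conditioning on $\chi_0=1$ does not change the law of $U$. Since $y=\tau/\mathbb E\chi$, Lemma 2 gives
$$\|Y-Y^*\|_2\le\|U\|_2\le\frac{C\tau}{\sqrt M}\sum_{j\ge0}(1-\mathbb E\chi)^{j/2}\le\frac{2Cy}{\sqrt M}.$$

For exponential $T$, Theorem 1 gives $\sigma_Y^2\le y^2$. Hence $\|A\|_2\le\|Y\|_2=O(y)$, and
$$\mathbb E[AY']=y\,\mathbb EA+O(y^2/\sqrt M),\qquad\mathbb EY^2=y^2+\sigma_Y^2+O(y^2/\sqrt M).$$
We also have $\mathbb EY=y+O(y/\sqrt M)$ and $\mathbb EY\ge y/2$. The last bound follows from $\mathbb E^0W\ge1/w\ge1/(2k)$ when $s^*\le M/2$, and from $f\le bM<2f^*$ otherwise. Substituting into (2) yields
$$\bar\Delta_N=\mathbb EA+\frac y2+\frac{\sigma_Y^2}{2y}+O\Big(\frac y{\sqrt M}\Big).\tag{17}$$

*2) Proof of part 1.* Arrivals at a non-idle device do not affect the state process. Looking backward from the access (WOP) or from the delivery (WP), we can therefore write $A$ using an independent exponential variable $V$ of rate $\lambda$:

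- Under I-WOP and S-WOP, $A=\min(V,W)+H$.
- Under WP, $A$ is the minimum of $V$ and the time since the device last left the idle state.

The same descriptions hold for the reference device, and they are 1-Lipschitz in each wait. Thus $|\mathbb EA-\bar A|\le\mathbb EU$. Since $\bar\Delta^*\ge y/2$, (17) proves part 1.

*3) Proof of part 2.* The three policies coincide when $p=1$. Equation (4) becomes $k(2k+1)=M^2$, so $1/k=O(1/M)$. Theorem 1 gives $\bar\Delta^*=\frac32+\beta+O(1/M)$, with $\beta=\frac12$ under WP and $\beta=1$ under WOP. Lemma 2 gives $\mathbb E^0W^2=O(1/M)$.

Devices become idle at rate at most $M$, and each leaves the idle state at rate $1$. So $i$ is stochastically dominated by a Poisson variable $P$ of mean $M$. Since $n\ge(M-i)^+$ and $f\le M$, we have
$$\omega:=\mathbb E^0W=\frac{\mathbb En}f\ge\frac{\mathbb E(M-P)^+}M=\frac{e^{-M}M^M}{M!}\ge\frac1{e\sqrt M}.$$

Write $Y=R+W+H$, where $R$ is the idle period. Step 2 gives
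$$\mathbb EA=\beta(2-\mathbb E^0e^{-W})\ge\beta(1+\omega)-O(1/M).$$
The next idle period and holding time are independent of $A$, so $\mathbb E[AY']\ge2\,\mathbb EA$. Also, $\mathbb EY^2/2\ge3+\omega+\mathbb E[RW]$. Using $1+2\beta\ge\frac32+\beta$ in (2), we find
$$\bar\Delta_N\ge\frac32+\beta+\frac{\mathbb E[RW]}{2+\omega}-O(1/M).$$
For every $\eta>0$, we have $\Pr[R\le\eta]\le\eta$, and so $\mathbb E[RW]\ge\eta\,(\omega-\sqrt\eta\,\|W\|_2)$. A sufficiently small absolute $\eta$ makes this at least a positive constant times $M^{-1/2}$. This proves part 2.

*4) Proof of part 3.* For W-WOP, (3) simplifies to
$$\bar\Delta^*=y+\frac{\lambda+k+\mu}{\lambda\mu+k\mu p}-\frac{\lambda+k+\mu}{\lambda k+\lambda\mu+k\mu p}\ge y.\tag{18}$$
Since $A\le Y$ and $\sigma_Y^2\le y^2$, (17) gives $\bar\Delta_N\le(2+C/\sqrt M)y$. This proves the upper bound.

For the lower bound, fix $M$ and $p$. Take $N=M$, $\mu=1$, and $\lambda=w^{3/4}$, and let $w\to\infty$. By (4),
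$$\frac w{1+k}\le k\le\frac wk+\frac w\lambda.$$
Hence $k\to\infty$ and $k/\lambda\to0$, and (18) gives $\bar\Delta^*\to1+1/p$.

In the actual system, $s\le M-1$ whenever the tagged device waits, so $K\ge w/M$. The total wait between two deliveries has mean at most $M/(wp)$. A packet therefore arrives during these waits with probability at most $\lambda M/(wp)\to0$. If none arrives, $A$ is at least the total transmission time between the two deliveries, which is exponential with mean $1/p$. It follows that
$$\liminf\mathbb EA\ge\frac1p,\qquad\mathbb E[AY']\ge\frac{\mathbb EA}p,\qquad\mathbb EY^2\ge\frac2{p^2},\qquad\mathbb EY\to\frac1p.$$
By (2), $\liminf\bar\Delta_N/\bar\Delta^*\ge2/(1+p)$. Letting $p\to0$ finishes the proof. ∎

### F. Proof of Theorem 4

For exponential $T$, the two schemes can be run with the same state process, and WP always delivers a packet at least as fresh as WOP does. This holds both in the actual system and for the reference device. It thus suffices to compare the policies under WP.

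Put $x=1/\lambda$ and $m=1/(\mu p)$. For each policy, (4) reads $1/k=\varphi(y)$, where $\varphi(y)=1/(w(1-\gamma m/y))$ is decreasing on $y>\gamma m$. Thus
$$y_{\rm S}=x+\varphi(y_{\rm S})+m,\qquad y_{\rm W}=x+\frac{\varphi(y_{\rm W})}p+m,\qquad y_{\rm I}=\frac{x+\varphi(y_{\rm I})}p+m.$$
These equations imply $y_{\rm S}\le y_{\rm W}$ and $y_{\rm S}\le y_{\rm I}$.

For $y\ge x+m$, write $z=y-x-m$ and define
$$\Psi(x,y,\Pi)=y-\frac\Pi y\Big(1-\frac{x^2}{xy+\Pi}\Big),\qquad\psi(x,y)=\Psi(x,y,zm).$$
For $\Pi\ge0$, the function $\Psi$ is at most $y$, nonincreasing in $\Pi$, and nondecreasing in $x$. Hence $\psi$ is nondecreasing in $x$. It is also nondecreasing in $y$, because both brackets in
$$\psi(x,y)=\Big[x-\frac{x^3}{(x+z)(x+m)}\Big]+\Big[\frac y2+\frac{x^2+z^2+m^2}{2y}\Big]$$
increase with $z$ when $x$ and $m$ are fixed.

Substituting into Theorem 1 gives $\bar\Delta^*_{\text{S-WP}}=\psi(x,y_{\rm S})$, together with
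$$\bar\Delta^*_{\text{W-WP}}=\Psi\big(x,\,y_{\rm W},\,p(y_{\rm W}-x-m)m\big)\ge\psi(x,y_{\rm W})\ge\psi(x,y_{\rm S}),$$
$$\bar\Delta^*_{\text{I-WP}}=(1-p)y_{\rm I}+p\,\psi(x/p,y_{\rm I})\ge\psi(x/p,y_{\rm I})\ge\psi(x,y_{\rm S}).$$
This proves the first claim.

Let $\epsilon$ be the bound in part 1 of Theorem 3. If $\epsilon<1$, then each policy under WP satisfies
$$\bar\Delta_{N,\mathrm P}\ge\frac{1-\epsilon}{1+\epsilon}\,\bar\Delta_{N,\text{S-WP}}\ge(1-2\epsilon)\,\bar\Delta_{N,\text{S-WP}}.$$
If $\epsilon\ge1$, the final bound is trivial. ∎

## References

[1] B. Zhou and W. Saad, "Performance analysis of age of information in ultra-dense Internet of Things (IoT) systems with noisy channels," arXiv:2012.05109, 2020.

[2] B. Zhou and W. Saad, "Age of information in ultra-dense IoT systems: Performance and mean-field game analysis," arXiv:2006.15756, 2020.

[3] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, 2019.

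[4] A. Maatouk, M. Assaad, and A. Ephremides, "Minimizing the age of information in a CSMA environment," arXiv:1901.00481, 2019.

[5] E. Najm, R. D. Yates, and E. Soljanin, "Status updates through M/G/1/1 queues with HARQ," arXiv:1704.03937, 2017.

[6] S. Fan and I-H. Hou, "Second-order analysis of CSMA protocols for age-of-information minimization," arXiv:2410.21473, 2024.

[7] Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, "Analysis and optimization of age of information in large-scale random access networks," arXiv:2610.27612, 2026.

[8] L. Ying, "On the approximation error of mean-field models," in *Proc. ACM SIGMETRICS*, 2016.

[9] N. Gast, "Expected values estimated via mean-field approximation are 1/N-accurate," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, no. 1, 2017.

[10] T. Vasantam, A. Mukhopadhyay, and R. R. Mazumdar, "Insensitivity of the mean-field limit of loss systems under power-of-d routing," arXiv:1708.09328, 2017.

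[11] A. Braverman, J. G. Dai, and J. Feng, "Stein's method for steady-state diffusion approximations: An introduction through the Erlang-A and Erlang-C models," *Stochastic Systems*, vol. 6, no. 2, 2016.

[12] S. Halfin and W. Whitt, "Heavy-traffic limits for queues with many exponential servers," *Operations Research*, vol. 29, no. 3, 1981.

[13] T. Lindvall, *Lectures on the Coupling Method*. Wiley, 1992.

[14] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.
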